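# Rigidity of the kernel of convolutional CycleGAN

Claude

*Autonomous unpublished manuscript*

## Abstract

CycleGAN learns to translate between two image domains from unpaired samples. Its exact solutions form a principal homogeneous space under a very large automorphism group, and it has been suggested that the method works nonetheless because of the network architecture. We determine when convolution has this effect. Both domains are modelled as invertible convolutional transforms of a stationary latent field, whose energy is a quadratic form plus an arbitrary finite-range term. For one channel we prove a dichotomy. If the symbol of the quadratic form is rational, the kernel contains a copy of the whole automorphism group of the unit interval. Otherwise, as for fractional power-law spectra, every solution is the true translator up to a latent shift and sign. This holds for all measurable generators whose receptive fields have finite expected area, and it extends to generic interactions with several channels. For Gaussian latent fields we bound the translation error by a power of the patchwise CycleGAN loss and find the sharp exponent, which is inversely proportional to the receptive radius. Smooth reversible generators attain every exponent below one. As a consequence, they can be learned from one unpaired $n$-pixel image per domain with squared error $O(n^{-1+\eta})$ for every $\eta>0$, which is optimal up to $\eta$.

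## 1 Introduction

Unpaired image-to-image translation is used where aligned examples are hard to collect, for instance to convert between medical imaging modalities. CycleGAN (Zhu et al., 2017) trains two generators so that each matches the distribution of its target domain and each undoes the other. Nothing in this objective refers to the correct translation. Moriakov et al. (2020) made the resulting ambiguity precise: the set of exact solutions, or *kernel*, is a principal homogeneous space for the automorphism group of the data distribution. They showed that this group is large for invertible generative models with a standard Gaussian latent variable, and observed that a generator with a fully connected bottleneck permutes MNIST digits. To explain why such failures are not more common, they hypothesized that the architecture has a major influence. We study this hypothesis for convolutional generators, in a stationary version of their model.

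An *image* with $c$ channels is a point of $\Omega=(\mathbb R^c)^{\mathbb Z^d}$. Write $B_R=\{-R,\dots,R\}^d$ and $(S^ax)_j=x_{j+a}$. A map $G:\Omega\to\Omega$ is *convolutional of radius $R$* if
$$G(x)_j=G_0(S^jx),\tag{1}$$
where the *local rule* $G_0$ is a Borel function of the patch $x_{B_R}$. Depth, width and nonlinearities are unrestricted. The two domains are generated from a stationary latent law $\lambda$:
$$\mu=f_*\lambda,\qquad \nu=g_*\lambda,\qquad G^\star=g\circ f^{-1},\qquad F^\star=f\circ g^{-1}.\tag{2}$$
Here $f,g$ are unknown bijections which, together with their inverses, are convolutional of radius $r$. Stacks of coupling layers are examples. The task is to recover $G^\star$ from $\mu$ and $\nu$.

The discriminators of CycleGAN see only patches (Isola et al., 2017). With the truncated distance $d_\mu(G,G')^2=\mathbb E_\mu\big[1\wedge|G(x)_0-G'(x)_0|^2\big]$, we define the *patchwise CycleGAN loss*
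$$\begin{aligned}\mathcal L_L(G,F)={}&\mathrm{JS}\big((G_*\mu)_{B_L},\nu_{B_L}\big)+\mathrm{JS}\big((F_*\nu)_{B_L},\mu_{B_L}\big)\\&+\alpha_{\rm cyc}\big(d_\mu(F\circ G,\mathrm{id})^2+d_\nu(G\circ F,\mathrm{id})^2\big),\end{aligned}$$
where JS is the Jensen–Shannon divergence, subscripts denote marginals and $\alpha_{\rm cyc}>0$. The *convolutional kernel* consists of the convolutional pairs, of any radius, whose loss vanishes for all $L$. As in Moriakov et al. (2020), up to null sets it equals
$$\mathrm{Ker}=\{(g\circ u\circ f^{-1},\ f\circ u^{-1}\circ g^{-1}):u\in\mathrm{Aut}_{\rm conv}(\lambda)\},\tag{3}$$
where $\mathrm{Aut}_{\rm conv}(\lambda)$ is the group of convolutional automorphisms of $\lambda$ with convolutional inverse.

The role of inductive bias has been examined before. Galanti et al. (2018) attribute the success of unpaired translation to low complexity, and Richardson & Weiss (2020) give evidence for a locality bias. Identifiability has been proved from several corresponding conditional distributions (Shrestha & Fu, 2024), for metric-preserving alignments (Syrota et al., 2026), and for smooth maps with a structurally sparse Jacobian, by minimizing its support and using one aligned pair (Shrestha et al., 2026). These results do not need stationarity, but they add information or constraints to the CycleGAN problem. Sun et al. (2024) bound the excess loss, rather than the distance to the true map. Nonlinear ICA identifies mixtures of dependent processes and fields when the mixing acts on each site separately, that is, with radius zero (Hyvärinen & Morioka, 2017; Hälvä et al., 2021; 2024). We borrow its use of mixed differences of a log-density. From ergodic theory we borrow the idea that codes of finite expected length preserve a cocycle (Parry, 1979; Krieger, 1983; Schmidt, 1984), and the marker method (Hedlund, 1969).

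Our aim is to describe the convolutional kernel and to control approximate solutions, without labels, pairs or extra loss terms. Theorem 2.1 shows that an explicit irrationality condition forces all solutions to be affine in the latent coordinates, and typically to be signed shifts. Theorem 2.2 bounds the distance to the kernel by the loss at one finite patch size, and Corollary 2.1 turns this into learning rates. Proposition 2.2 shows that the irrationality condition is necessary. Section 3 uses a toy case to show that the perturbation bound is sharp. Background and technical lemmas are in the appendices.

## 2 Theory

### 2.1 Rigidity of the convolutional kernel

Let $\Omega_0\subset\Omega$ be the space of finitely supported images, and put $\Delta_h\varphi(z)=\varphi(z+h)-\varphi(z)$. A *filter* is a linear convolutional map $b$. Its adjoint is $b^\top$, and its Fourier symbol $\hat b$ is a $c\times c$ matrix of *trigonometric polynomials*, by which we mean finite real linear combinations of the functions $e^{\mathrm i a\cdot\omega}$.

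An *interaction* is a summable family of real $c\times c$ matrices $q=(q_j)_{j\in\mathbb Z^d}$ with $q_{-j}=q_j^\top$. We write $Q$ for convolution with $q$ and $\hat q$ for its symbol. Let $V:\Omega\to\mathbb R$ be any Borel function of finitely many pixels, and consider the formal energy
$$\mathcal E(z)=\tfrac12\langle z,Qz\rangle+\sum_jV(S^jz).$$

**Definition 2.1.** A stationary law $\lambda$ with $\mathbb E|z_0|<\infty$ is a *$(q,V)$-field* if, for each finite $\Lambda\subset\mathbb Z^d$, the conditional law of $z_\Lambda$ given the other pixels has Lebesgue density proportional to $e^{-\mathcal E}$, where only the terms involving $\Lambda$ are kept.

For an invertible map $\sigma$ write $(\lambda\circ\sigma)(A)=\lambda(\sigma(A))$. If $\sigma$ is translation by $h\in\Omega_0$, then
$$\frac{d(\lambda\circ\sigma)}{d\lambda}(z)=e^{-\Delta_h\mathcal E(z)},\qquad \Delta_h\mathcal E(z)=\langle h,Qz\rangle+U(h,z).\tag{4}$$
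For $h$ supported in a given finite set, $U(h,z)$ involves only finitely many pixels of $z$. By (4), these translations preserve null sets.

If $\hat q$ is positive definite a.e. and $\hat q^{-1}$ is integrable, the centred Gaussian field with spectral density $\hat q^{-1}$ is a $(q,0)$-field (Georgii, 2011, Chapter 13). We call it the *Gaussian field of $q$*.

**Definition 2.2.** The interaction $q$ is *irrational* if $Qh\notin\Omega_0$ for every nonzero $h\in\Omega_0$. It is *fully irrational* if the constant $1$ and the $c^2$ entries of $\hat q$ are linearly independent over the trigonometric polynomials.

Full irrationality implies irrationality. For $c=1$ both say that $\hat q$ is not a ratio of trigonometric polynomials. For example, if $d\ge2$, $m\ge0$ and $s>0$, the symbol
$$\hat q(\omega)=\Big(m^2+\sum_{i=1}^d(2-2\cos\omega_i)\Big)^s\tag{5}$$
is irrational exactly when $s$ is not an integer. This family includes the lattice Matérn fields. With $m=0$, $d=2$ and $s$ slightly below $1$, it has the power law measured in natural images (Ruderman & Bialek, 1994). For every $c$, fully irrational interactions are generic. Lemma A.4 verifies both irrationality claims.

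We allow the receptive field to depend on the input. A Borel map of the form (1) is *adaptively convolutional* if there is $\tau:\Omega\to\mathbb N\cup\{\infty\}$ with $\mathbb E_\lambda\tau^d<\infty$ such that, for each $n$, both the event $\{\tau\le n\}$ and the restriction of $G_0$ to it are determined by $z_{B_n}$. Constant $\tau$ gives the convolutional maps.

**Theorem 2.1 (Rigidity of the kernel).** *Let $\lambda$ be a $(q,V)$-field. Let $G$ be an automorphism of $\lambda$ such that $G$ and its inverse $F$ are adaptively convolutional.*

1. *If $q$ is irrational, then $G(z)=bz+v$ a.e., where $b$ is a filter whose inverse is a filter and $v$ is a constant image.*
2. *If $q$ is fully irrational, then $G(z)-\bar z=\pm S^a(z-\bar z)$ a.e., for a fixed sign and a fixed $a\in\mathbb Z^d$. Here $\bar z$ is the mean image.*

*Proof.* Call a function *piecewise local* if almost all of $\Omega$ is covered by countably many Borel sets, on each of which it agrees with a function of finitely many pixels. Call it *finitary* if each of these sets can also be chosen to depend on finitely many pixels. The properties we need are collected in Appendix A.

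Fix $h\in\Omega_0$ and conjugate the translation by $h$:
$$\sigma(y)=G(F(y)+h)=y+k(y),\qquad k=(\Delta_hG)\circ F.$$
By Lemma A.1(i), $k$ takes values in $\Omega_0$ and is piecewise local. We compute the Radon–Nikodym derivative of $\sigma$ in two ways. Since $F$ is an automorphism, (4) gives
$$-\log\frac{d(\lambda\circ\sigma)}{d\lambda}(y)=\langle Qh,F(y)\rangle+U(h,F(y)).$$
By Lemma A.2, the left side is also $\langle k(y),Qy\rangle$ plus a piecewise local function. Hence
$$\varphi(y)=\langle k(y),Qy\rangle-\langle Qh,F(y)\rangle$$
is piecewise local.

Fix another $h'\in\Omega_0$, and put $w=\Delta_{h'}k$ and $\psi(y)=\langle w(y),Qy\rangle$. Then
$$\psi(y)=\Delta_{h'}\varphi(y)-\langle k(y+h'),Qh'\rangle+\langle Qh,\Delta_{h'}F(y)\rangle .$$
All three terms are piecewise local, the last by Lemma A.1(i). Now add a fixed vector $e\in\mathbb R^c$ to pixel $n$ of $y$. By Lemma A.1(ii), with probability tending to one as $|n|\to\infty$, this changes neither $w$ nor $\psi$. On that event $\langle(Qw(y))_n,e\rangle=0$. Letting $e$ run over a basis, we obtain
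$$\lambda\{(Qw)_n\ne0\}\to0\qquad\text{as }|n|\to\infty.\tag{6}$$

Suppose that $w\ne0$ with positive probability. Choose a finite-dimensional subspace $W\subset\Omega_0$ of least dimension such that $p=\lambda\{w\in W\setminus\{0\}\}>0$. By irrationality, $W_n=\{t\in W:(Qt)_n=0\}$ is a proper subspace for infinitely many $n$. For these $n$, minimality gives $\lambda\{w\in W_n\setminus\{0\}\}=0$, so $\lambda\{(Qw)_n\ne0\}\ge p$. This contradicts (6).

Thus $\Delta_{h'}k=0$ a.e. for every $h'$. Each coordinate of $k$ is finitary, so $k$ is constant by Lemma A.1(iii). In other words, $\Delta_hG$ is a.e. equal to a fixed element of $\Omega_0$. This element is additive and measurable in $h$, hence linear, and its dependence on $h$ commutes with shifts. It therefore equals $bh$ for a filter $b$. Lemma A.1(iii), applied to $G(z)_0-(bz)_0$, gives $G(z)=bz+v$. The same argument applies to $F$, which proves the first claim.

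For the second claim, $\sigma$ is now translation by $bh$. Comparing the two instances of (4) gives
$$\langle bh,Q(bz+v)\rangle+U(bh,bz+v)=\langle h,Qz\rangle+U(h,z)\quad\text{a.e.}$$
Changing a distant pixel of $z$ shows that $(b^\top Qb-Q)h\in\Omega_0$ for all $h\in\Omega_0$. So each entry
$$(\hat b^*\hat q\hat b-\hat q)_{ij}=\sum_{k,l}\big(\overline{\hat b_{ki}}\,\hat b_{lj}-\delta_{ki}\delta_{lj}\big)\hat q_{kl}\tag{7}$$
is a trigonometric polynomial. By full irrationality all the brackets vanish, so $\hat b=\beta I$ with $|\beta|=1$. Lemma A.3 with $\varepsilon=0$ gives $b=\pm S^a$, and preservation of the mean determines $v$. ∎

By (3), in the fully irrational case every exact convolutional solution is the true translator, up to a shift and possibly a change of sign of the latent image. No continuity of $f$, $g$, $V$ or the generators was used.

### 2.2 Perturbation bounds

Trained generators are only approximately inverse to each other, and discriminators see only one patch size. We therefore bound
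$$\mathrm{Err}(G,F)=\inf_{(G',F')\in\mathrm{Ker}}\big[d_\mu(G,G')^2+d_\nu(F,F')^2\big]$$
in terms of the loss. Fix a sequence $K=(K_1,K_2,\dots)$. A convolutional map is *smooth* if its local rule is $C^\infty$, with $j$-th derivative bounded by $K_j$ for all $j\ge1$. A pair $(G,F)$ is *reversible* if both maps are smooth and $F=G^{-1}$ everywhere. Exact invertibility is built into architectures such as that of van der Ouderaa & Worrall (2019).

**Theorem 2.2 (Perturbation bound).** *Let $\lambda$ be the Gaussian field of an irrational interaction $q$, and let $f^{\pm1},g^{\pm1}$ have Lipschitz local rules. Fix $R\ge1$ and put $\rho=R+2r$. There is a finite $L$, depending only on $q,R,r$, such that*
$$\mathrm{Err}(G,F)\le C\,\mathcal L_L(G,F)^\theta\tag{8}$$
*holds, with $C$ independent of $(G,F)$, in each of the following cases:*

1. *for some $\theta>0$ and all convolutional pairs of radius $R$;*
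2. *for $\theta=1/(2\rho)$ and all convolutional pairs of radius $R$, if $q$ is fully irrational;*
3. *for every fixed $\theta\in(0,1)$ and all reversible pairs of radius $R$, if $q$ is fully irrational and $f^{\pm1},g^{\pm1}$ are smooth.*

In the first two cases the generators are only measurable and need not be invertible, so the argument of Theorem 2.1 is not available. Instead we show that $F$ nearly solves a linear equation that damps its high-degree components.

Write $\gamma$ for the Gaussian field, $\Gamma$ for its covariance operator and $H$ for the Hellinger distance. Note that $Q\Gamma h=\Gamma Qh=h$ for $h\in\Omega_0$. Let $\mathcal V$ be the finite-dimensional space spanned by the operators $b'\Gamma b''^\top$, with $b',b''$ filters of radius $\rho$, and fix a norm on it.

Let $\mathcal U$ be the set of filters $u$ of radius $\rho$ with $u\Gamma u^\top=\Gamma$. It is compact, since $\Gamma$ is positive definite on $B_\rho$. For $u\in\mathcal U$ we have $|\det\hat u|=1$, so $\det\hat u$ is a signed monomial by Lemma A.3. By Cramer's rule the inverses $u^{-1}$ are filters with uniformly bounded radii and coefficients. In particular $\mathcal U\subset\mathrm{Aut}_{\rm conv}(\gamma)$.

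**Proposition 2.1 (Approximate solutions are nearly linear).** *Let $q$ be irrational. There are $L,C,\varepsilon_0>0$, depending only on $q$ and $\rho$, with the following property. Suppose that $0<\varepsilon<\varepsilon_0$, that $G,F$ are convolutional of radius $\rho$, and that*
$$H\big((G_*\gamma)_{B_L},\gamma_{B_L}\big)\le\varepsilon,\qquad H\big((F_*\gamma)_{B_L},\gamma_{B_L}\big)\le\varepsilon,\qquad d_\gamma(F\circ G,\mathrm{id})\le\varepsilon.$$
*Then some filter $b$ of radius $\rho$ satisfies*
$$d_\gamma(F,b)\le C\varepsilon\log(1/\varepsilon),\qquad\|b\Gamma b^\top-\Gamma\|_{\mathcal V}\le C\varepsilon.$$

*Proof.* We impose finitely many lower bounds on $L$ along the way, each depending only on $q$ and $\rho$. Unmarked expectations and norms of functions refer to $\gamma$ and $L^2(\gamma)$.

*Step 1: truncation.* Put $T=\log(1/\varepsilon)$. Let $\pi$ project each pixel onto the ball of radius $T$, and put $\bar F=\pi\circ F$. For a polynomial $\chi$ in the pixels of $B_L$, the function $\chi\circ\pi$ is bounded by a constant times a power of $T$. The Hellinger inequalities (A1) and (A2), together with Gaussian tail bounds, give
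$$|\mathbb E\chi(\bar F(z))-\mathbb E\chi(z)|\le C_\chi\varepsilon.\tag{9}$$
Applying (A2) to the indicator of $\{|y_0|>T\}$, and using $|\pi x-\pi x'|\le2T(1\wedge|x-x'|)$, we also get
$$d_\gamma(F,\bar F)\lesssim\varepsilon,\qquad\|\bar F(G(z))_j-z_j\|\lesssim\varepsilon T.\tag{10}$$

*Step 2: a linear equation for $\bar F$.* Consider the finite-dimensional space of linear functions of $z_{B_{2\rho}}$. The orthogonal projections onto it of the coordinates of $z_j$, $j\notin B_{2\rho}$, span it. Otherwise some nonzero $h\in\Omega_0$ would satisfy $\Gamma h\in\Omega_0$, and $Q(\Gamma h)=h$ would contradict irrationality. Hence there are a finite set $A$, disjoint from $B_{2\rho}$, and matrices $M_j$ such that
$$\xi=z_0-\sum_{j\in A}M_jz_j\quad\text{is independent of }z_{B_{2\rho}}.$$
The set $A'=A+B_\rho$ is disjoint from $B_\rho$. Take $B_L\supset A'\cup B_\rho$ and define
$$W(y)=\bar F(y)_0-\sum_{j\in A}M_j\bar F(y)_j,\qquad\varphi(y)=\mathbb E_\gamma[W\mid y_{B_\rho}].$$
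We choose a version of $\varphi$ such that both functions are $O(T)$ everywhere.

Let $\gamma'=G_*\gamma$. The variable $\varphi(G(z))$ depends only on $z_{B_{2\rho}}$, so it is orthogonal to $\xi$. By (10), $\|W(G(z))-\xi\|\lesssim\varepsilon T$. Therefore $|\mathbb E_{\gamma'}\langle W,\varphi\rangle|\lesssim\varepsilon T\|\varphi\|_{L^2(\gamma')}$. Now (A1) and (A2) give
$$\|\varphi\|^2=\mathbb E_\gamma\langle W,\varphi\rangle\lesssim\varepsilon T\big(\|\varphi\|+\|\varphi\|_{L^2(\gamma')}\big)\lesssim\varepsilon T(\|\varphi\|+\varepsilon T).$$
Thus $\|\varphi\|\lesssim\varepsilon T$, that is,
$$\Big\|\bar F_0-\mathbb E\Big[\sum_{j\in A}M_j\bar F(z)_j\,\Big|\,z_{B_\rho}\Big]\Big\|\lesssim\varepsilon T.\tag{11}$$

*Step 3: reduction to polynomials.* Let $\kappa$ be the largest canonical correlation between $z_{B_\rho}$ and $z_{A'}$. Their joint law is nondegenerate, so $\kappa<1$. Choose $m\ge2$ with $\kappa^{m+1}\sum_j\|M_j\|\le\frac12$. This choice does not depend on $L$. Projecting (11) onto the Wiener chaoses of degree above $m$ and using (A3), we get
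$$\|\Pi_{>m}\bar F_0\|\le\tfrac12\|\Pi_{>m}\bar F_0\|+O(\varepsilon T).$$
The mean of $\bar F_0$ is $O(\varepsilon)$ by (9). Let $b$ and $N$ be the convolutional maps with local rules $\Pi_1\bar F_0$ and $\sum_{k=2}^m\Pi_k\bar F_0$, and put $P=b+N$. Then $\|\bar F_0-P_0\|\lesssim\varepsilon T$, and $P_0$ lies in a bounded subset of a fixed finite-dimensional space of polynomials. Each moment of $P_0$ and of $\bar F_0$ is uniformly bounded. By (9) and Cauchy–Schwarz,
$$|\mathbb E\chi(P(z))-\mathbb E\chi(z)|\le C_\chi\varepsilon T.\tag{12}$$

Take $L$ so large that an element of $\mathcal V$ is determined by its convolution kernel on $B_L$. Consider any limit point of $P$ along a sequence with $\varepsilon\to0$. By (12), its output on $B_L$ has the moments of $\gamma_{B_L}$, and hence this law. A polynomial of degree $k\ge2$ grows like $|z|^k$ on an open cone, so it does not have Gaussian tails. The limit is therefore linear, and it belongs to $\mathcal U$. It follows that
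$$\|N_0\|\to0\quad\text{and}\quad\mathrm{dist}(b,\mathcal U)\to0\qquad\text{as }\varepsilon\to0,\tag{13}$$
uniformly in $(G,F)$.

*Step 4: the nonlinear part is $O(\varepsilon T)$.* For $2\le k\le m$, let $N^{(k)}$ be the $k$-th derivative of the degree-$k$ chaos component of $N$. It is a constant symmetric $k$-linear map from images to images, whose value at pixel $j$ involves its arguments only on $j+B_\rho$. These maps determine $N$.

For $t_0,\dots,t_k\in\Omega_0$, expand the joint cumulant of the variables $\langle t_i,P(z)\rangle$ multilinearly. The term without $N$ vanishes, because $k+1\ge3$. By (A4), the terms containing $N$ exactly once add up to
$$\mathcal A_bN(t_0,\dots,t_k)=\sum_{i=0}^k\Big\langle t_i,\ N^{(k)}\big((\Gamma b^\top t_l)_{l\ne i}\big)\Big\rangle .$$
The remaining terms are $O(\|N_0\|^2)$. So for coordinate vectors $t_i$ supported in $B_L$, (12) gives
$$|\mathcal A_bN(t_0,\dots,t_k)|\lesssim\varepsilon T+\|N_0\|^2.\tag{14}$$

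We claim that $\mathcal A_u$ is injective for each $u\in\mathcal U$. Suppose that $\mathcal A_uN$ vanishes on all finitely supported arguments. Since $\Gamma:\ell^1\to\ell^\infty$ is bounded, it vanishes on all summable arguments. Take $t_i=(u^\top)^{-1}Qh_i$ with $h_i\in\Omega_0$, so that $\Gamma u^\top t_i=h_i$. Fix $h_1,\dots,h_k$, and let $h_0$ be supported at distance more than $2\rho$ from their supports. For $i\ge1$ the arguments of $N^{(k)}$ include $h_0$ and at least one other $h_l$, because $k\ge2$. These terms vanish, leaving
$$\big\langle h_0,\ Qu^{-1}N^{(k)}(h_1,\dots,h_k)\big\rangle=0.$$
Thus both $u^{-1}N^{(k)}(h_1,\dots,h_k)$ and its image under $Q$ are finitely supported. Irrationality gives $N^{(k)}=0$, which proves the claim.

Since $N$ ranges over a finite-dimensional space, finitely many tuples of coordinate vectors already witness this injectivity, and they do so for all $b$ near $u$. By compactness of $\mathcal U$, one $L$ serves for all $b$ in a neighbourhood of $\mathcal U$, with a uniform constant. Then (13) and (14) give $\|N_0\|\lesssim\varepsilon T+\|N_0\|^2$, and hence $\|N_0\|\lesssim\varepsilon T$ for small $\varepsilon$.

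*Step 5: conclusion.* We now have $\|\bar F_0-(bz)_0\|\lesssim\varepsilon T$, which with (10) is the first assertion. This difference is orthogonal to all linear functions, so
$$\mathbb E\big[\bar F(z)_j\bar F(z)_0^\top\big]=(b\Gamma b^\top)_j+O(\varepsilon^2T^2).$$
For $j\in B_L$ the left side is $\Gamma_j+O(\varepsilon)$ by (9). Equivalence of norms on $\mathcal V$ gives the second assertion. ∎

*Proof of Theorem 2.2.* Replace $G,F$ by $g^{-1}\circ G\circ f$ and $f^{-1}\circ F\circ g$, which have radius $\rho$, and increase the $L$ of Proposition 2.1 by $r$. By data processing, the comparison $\mathrm{JS}\asymp H^2$ and the Lipschitz assumption, the proposition applies with $\varepsilon$ a constant multiple of $\mathcal L_L^{1/2}$. We may assume that $\varepsilon$ is small, since $\mathrm{Err}\le2$. If the loss is zero, we use every $\varepsilon>0$.

It suffices to find $u\in\mathcal U$ with $\|b-u\|\lesssim\varepsilon^\theta$, where $\theta<1$. Indeed, then $d_\gamma(F,u)\lesssim\varepsilon^\theta$, and by (A2) the same holds under $G_*\gamma$. Cycle consistency gives $d_\gamma(u\circ G,\mathrm{id})\lesssim\varepsilon^\theta$, so $d_\gamma(G,u^{-1})\lesssim\varepsilon^\theta$. Applying the Lipschitz maps $f,g$ and squaring yields (8).

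*Case 1.* The filter $b$ stays in a bounded set, and $\mathcal U$ is the zero set of the polynomial map $b\mapsto b\Gamma b^\top-\Gamma\in\mathcal V$. The Łojasiewicz inequality provides $\theta$.

*Case 2.* Let $O$ be the dense open set where $\hat q$ is positive definite. Evaluating the symbol at $\omega\in O$ is a linear map on $\mathcal V$. So at each fixed such $\omega$, the matrix $X=\hat q^{1/2}\hat b\hat q^{-1/2}$ satisfies $XX^*=I+O(\varepsilon)$. Then also $X^*X=I+O(\varepsilon)$, so the entries (7) are $O(\varepsilon)$ at $\omega$.

By full irrationality, $(p_{kl})\mapsto\sum p_{kl}\hat q_{kl}$ is injective on trigonometric polynomials with exponents in $B_{2\rho}$. It remains injective after evaluation at a suitable finite subset of $O$. All brackets in (7) are therefore uniformly $O(\varepsilon)$. With $\beta=\hat b_{11}$ this gives
$$\hat b=\beta I+O(\varepsilon),\qquad|\beta|^2=1+O(\varepsilon).\tag{15}$$
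By Lemma A.3, $b$ is within $O(\varepsilon^{1/(2\rho)})$ of a signed shift in $\mathcal U$.

*Case 3.* The latent pair is again reversible, with bounds determined by $K,R,r$ and the dimensions. Consider $e(z)=F_0(z)-(bz)_0$ on the unit ball of the patch space, whose dimension we call $\bar d$. Its derivatives are bounded and $\int1\wedge|e|^2\lesssim(\varepsilon T)^2$. So $e$ is bounded on this ball, and $\|e\|_{L^2}\lesssim\varepsilon T$ there. Comparing $e$ with its Taylor polynomial on a ball of radius $t\le1$ gives, for every integer $s\ge2$,
$$|De(0)|\lesssim_s t^{-1-\bar d/2}\,\varepsilon T+t^{s-1}.$$
Taking $t=\varepsilon^{1/(s+\bar d/2)}$ with $s$ large, we obtain $\|DF(0)-b\|\lesssim\varepsilon^\theta$.

The images $0$ and $F(0)$ are constant. Hence $DF(0)$ and $DG(F(0))$ are filters, and by the chain rule they are inverse to each other. The determinant of the symbol of $DF(0)$ is thus a unit in the ring of trigonometric polynomials, that is, a multiple of a monomial. By (15), $\beta^c$ is within $O(\varepsilon^\theta)$ of it.

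By Case 2, $\beta=\pm e^{\mathrm ia\cdot\omega}(1+\zeta)$ with $\zeta$ uniformly small. The monomial must then be $e^{\mathrm ica\cdot\omega}$. So $(1+\zeta)^c$, and with it $\zeta$, is constant up to $O(\varepsilon^\theta)$. Finally $\beta(0)$ is real, so $\zeta(0)=O(\varepsilon)$ by (15). Hence $b$ is within $O(\varepsilon^\theta)$ of a signed shift. ∎

The loss depends on $\mu,\nu$ only through their marginals on $B_{L+2R}$, and these can be estimated from the patches of a single image. Let $\hat{\mathcal L}$ be the loss computed from the estimates $\hat\mu,\hat\nu$ of Lemma B.1.

**Corollary 2.1 (One unpaired image per domain).** *Let $\lambda$ be the Gaussian field of a fully irrational $q$, with summable covariances, and let $f^{\pm1},g^{\pm1}$ be smooth. Observe one image from each domain, independently, on a cube of $n$ pixels. Fix $\eta\in(0,1)$. Let $(\hat G,\hat F)$ minimize $\hat{\mathcal L}$, to within $1/n$, over any class of pairs of radius $R$ that contains $(G^\star,F^\star)$. Then*
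$$\mathbb E\,\mathrm{Err}(\hat G,\hat F)\lesssim n^{-(1-\eta)/(2\rho)}.$$
*If the class consists of reversible pairs, then*
$$\mathbb E\,\mathrm{Err}(\hat G,\hat F)\lesssim n^{-1+\eta}.$$
*No estimator has error $o(1/n)$ uniformly over the models $f=\mathrm{id}$, $g=\mathrm{id}+v$, where $v$ is a constant image with $|v_0|\le1$.*

*Proof.* Let $\delta$ be the sum of the squared Hellinger errors of $\hat\mu$ and $\hat\nu$. We use Lemma B.1 with $\eta/2$, so $\mathbb E\delta\lesssim n^{-1+\eta/2}$. Data processing, the triangle inequality and (A2) give $\mathcal L_L\lesssim\hat{\mathcal L}+\delta$ and $\hat{\mathcal L}\lesssim\mathcal L_L+\delta$, simultaneously for all pairs of radius $R$. The true pair has zero loss, so $\mathcal L_L(\hat G,\hat F)\lesssim\delta+1/n$. Theorem 2.2 and Jensen's inequality give both upper bounds.

For the lower bound, compare $v=0$ with $|v_0|=n^{-1/2}$. Let $h$ be the restriction of $v$ to the observed cube. By (4) and data processing, the Kullback–Leibler divergence between the two observation laws is at most $\frac12\langle h,Qh\rangle=O(1)$. The outputs at the origin of any two forward maps from the two kernels differ by a Gaussian vector with mean $v_0$. Their squared $d_\mu$-distance is therefore at least $1/(2n)$. Le Cam's two-point argument finishes the proof. ∎

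So in this model an infinite-dimensional class of translators can be learned without pairs at nearly the parametric rate, up to the latent shift and sign.

### 2.3 Existence of convolutional automorphisms

We now show that convolution alone does not remove the ambiguity. When the hypothesis of Theorem 2.1 fails, the kernel is again very large.

**Proposition 2.2.** *Let $\lambda$ be a $(q,V)$-field with $q$ not irrational. Then the automorphism group of $((0,1),\mathrm{Leb})$ embeds in $\mathrm{Aut}_{\rm conv}(\lambda)$ as a group of maps of one fixed radius.*

*Proof.* Take a nonzero $h\in\Omega_0$ with $Qh\in\Omega_0$, shifted so that $h_0=0$. By (4) there is $\ell$ such that $h$ is supported in $B_\ell$ and $\Delta_{sh}\mathcal E(z)$ depends only on $s$ and $z_{B_\ell}$.

Call pixel $i$ *dark* if $|z_i|<1$. Call $j$ *marked* if it is the only pixel of $j+B_{2\ell}$ that is not dark. Each site is marked with positive probability, and the windows $j+B_\ell$ of distinct marked sites are disjoint.

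The event that $0$ is marked meets each line $\{z+sh:s\in\mathbb R\}$ in a bounded open segment, possibly empty. On almost every such segment, the conditional law of $\lambda$ has a positive density proportional to $e^{-\Delta_{sh}\mathcal E(z)}$. Its distribution function identifies the segment with $((0,1),\mathrm{Leb})$, in a way that depends only on $z_{B_\ell}$. Given a measure-preserving Borel bijection $\phi$ of $(0,1)$, let $\sigma_\phi$ act by $\phi$ on each of these segments and as the identity elsewhere.

The map $\sigma_\phi$ preserves $\lambda$ and does not change which pixels are dark. Its conjugates by shifts commute, since marked windows are disjoint, and each pixel is changed by at most one of them. Their product $u_\phi$ is therefore well defined and convolutional of radius $3\ell$. It preserves $\lambda$, being a pixelwise limit of finite products. Finally $u_{\phi\circ\phi'}=u_\phi\circ u_{\phi'}$, and $u_\phi=\mathrm{id}$ a.e. exactly when $\phi=\mathrm{id}$ a.e. ∎

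For one channel, Theorem 2.1 and Proposition 2.2 form a complete dichotomy: the convolutional kernel consists of the true translator up to shift and sign if and only if $\hat q$ is not rational. The finite-range term $V$ plays no role in this criterion. The standard Gaussian latent of Moriakov et al. (2020) has $\hat q=1$ and lies on the rational side.

## 3 A toy case

We now translate a domain to itself in a case where everything can be computed by hand. Let $\mu=\nu$ be the Gaussian field of a fully irrational interaction, with $f=g=\mathrm{id}$, so that $\rho=R$. The kernel consists of the signed shifts.

**Proposition 3.1 (Sharpness).** *In this setting, for every $R\ge1$ and every $L$, the bound (8) over all pairs of radius $R$ fails for each $\theta>1/(2R)$.*

*Proof.* For $0<\delta<1$ and $w=e^{\mathrm i\omega_1}$, let $G_\delta$ and $F_\delta$ be the filters with symbols $\beta I$ and $\bar\beta I$, where
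$$\beta=w^{-R}(w-\delta)\sum_{k=0}^{2R-1}(\delta w)^k .$$
Both have radius $R$. Since $|w-\delta|=|1-\delta w|$,
$$|\beta|^2=|1-(\delta w)^{2R}|^2=1+O(\delta^{2R}).$$
Each filter multiplies the spectral density by $|\beta|^2$, and their composition has symbol $|\beta|^2I$. The squared Hellinger distance between nondegenerate centred Gaussians is locally of second order in the covariance. Hence $\mathcal L_L(G_\delta,F_\delta)=O(\delta^{4R})$ as $\delta\to0$.

On the other hand, $\beta=w^{1-R}+\delta w^{-R}(w^2-1)+O(\delta^2)$. So $G_\delta$ is at distance of order $\delta$ from one shift. All other signed shifts stay a fixed distance away from that shift, because the field is nondegenerate and its covariances tend to zero. Thus $\mathrm{Err}(G_\delta,F_\delta)\gtrsim\delta^2$. ∎

For $R=10$ and $\delta=\frac12$, the filter preserves the spectrum to within a relative error of $2\cdot10^{-6}$, and the cycle closes to the same accuracy. Yet its coefficients begin $-\frac12,\frac34,\frac38,\frac3{16}$, so it is far from every signed shift. A soft cycle penalty barely detects this solution, while reversibility excludes it.

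The untruncated symbol $(w-\delta)/(1-\delta w)$ defines an exact automorphism with exponentially decaying coefficients. The assumption on receptive fields in Theorem 2.1 therefore cannot be replaced by exponential decay of the influence of distant pixels.

## 4 Discussion and future work

In our model, the hypothesis of Moriakov et al. (2020) about architecture is correct under an explicit condition on the data, and convolution fails to remove the ambiguity without that condition. A local generator can disguise finite-range structure, but it cannot disguise an irrational interaction between distant pixels. The quantitative results also separate two ways of imposing invertibility. With a cycle penalty, the worst-case stability exponent deteriorates as the receptive field grows. With smooth reversible generators it does not.

These results do not certify CycleGAN for clinical use. They assume stationary domains that are related by an invertible convolutional map. The patch size $L$ and the constants are not explicit and depend on $R$, and our proof needs discriminators that see further than the generators. Corollary 2.1 concerns global minimizers and says nothing about training dynamics. Strided networks are covered in part. Grouping each block of pixels into one pixel with more channels preserves irrationality, so the first assertions of Theorems 2.1 and 2.2 apply, but it need not preserve full irrationality.

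We leave open whether the perturbation bound extends to non-Gaussian $(q,V)$-fields, whether $\mathbb E\tau^d<\infty$ is the exact moment threshold for rigidity, and whether the adversarial term alone identifies the translator.

## A Background

We first recall some standard facts. The Hellinger distance is $H(P,P')=\|\sqrt p-\sqrt{p'}\|_{L^2}$, and $\mathrm{JS}\asymp H^2$ with absolute constants (Topsøe, 2000). Cauchy–Schwarz and the triangle inequality give
$$|\mathbb E_P\varphi-\mathbb E_{P'}\varphi|\le H(P,P')\big(\|\varphi\|_{L^2(P)}+\|\varphi\|_{L^2(P')}\big),\tag{A1}$$
$$\|\varphi\|_{L^2(P)}\le\|\varphi\|_{L^2(P')}+H(P,P')\sup|\varphi|.\tag{A2}$$

For a Gaussian field, $\Pi_k$ denotes the orthogonal projection onto the $k$-th Wiener chaos. It commutes with shifts and with conditioning on a finite set of pixels. If $\kappa$ is the largest canonical correlation between $z_A$ and $z_B$, and $\varphi$ is a square-integrable function of $z_A$, then (Janson, 1997, Chapter 4)
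$$\|\mathbb E[\Pi_k\varphi\mid z_B]\|\le\kappa^k\|\Pi_k\varphi\|.\tag{A3}$$
For a polynomial $\varphi$, differentiating $\mathbb E[\varphi(z)e^{\langle t,z\rangle}]/\mathbb Ee^{\langle t,z\rangle}=\mathbb E\varphi(z+\Gamma t)$ at $t=0$ gives the joint cumulant
$$\mathrm{cum}\big(\varphi,\langle t_1,z\rangle,\dots,\langle t_k,z\rangle\big)=(D^k\Pi_k\varphi)(\Gamma t_1,\dots,\Gamma t_k).\tag{A4}$$

The Łojasiewicz inequality states that if a real polynomial map $\Phi$ has nonempty zero set $Z$, then on each compact set $\mathrm{dist}(x,Z)\le C|\Phi(x)|^\theta$ for some $C,\theta>0$ (Bierstone & Milman, 1988, §6).

Next let $\lambda$ be a $(q,V)$-field. Piecewise local functions are closed under Borel combinations of finitely many of them. They are also closed under composition with nonsingular maps whose coordinates are piecewise local. Both facts follow by refining the pieces, and both hold with "finitary" in place of "piecewise local". The coordinates of an adaptively convolutional map are finitary.

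**Lemma A.1.**

1. *(i) If $G$ is adaptively convolutional and $h\in\Omega_0$, then $\Delta_hG$ lies in $\Omega_0$ a.e. and is piecewise local.*
2. *(ii) Let $e^n$ be the image equal to $e\in\mathbb R^c$ at pixel $n$ and to zero elsewhere. If $\varphi$ is piecewise local, then $\lambda\{\varphi(y+e^n)\ne\varphi(y)\}\to0$ as $|n|\to\infty$.*
3. *(iii) A real finitary function with $\Delta_h\varphi=0$ a.e. for every $h\in\Omega_0$ is a.e. constant.*

*Proof.* (i) If $\Delta_hG(z)_j\ne0$, then $\tau(S^jz)\ge\mathrm{dist}(j,\operatorname{supp}h)$. The probabilities of these events are summable because $\mathbb E\tau^d<\infty$. By Borel–Cantelli the support is a.s. finite. Partition $\Omega$ according to this support, and use that each coordinate is finitary.

(ii) By stationarity, the densities of the translates of $\lambda$ by $e^n$ all have the same distribution, so they are uniformly integrable. Approximating a Borel set $E$ by sets that depend on finitely many pixels gives $\lambda(E\,\triangle\,(E-e^n))\to0$. Apply this to finitely many pieces of total probability close to one.

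(iii) Otherwise there are a number $t$ and events $E,E'$ of positive probability, depending on a common finite set $\Lambda$, with $\varphi<t$ on $E$ and $\varphi>t$ on $E'$. The marginal on $\Lambda$ is equivalent to Lebesgue measure. So $\lambda(E\cap(E'-h))>0$ for some $h$ supported in $\Lambda$, a contradiction. ∎

**Lemma A.2 (Jacobians are piecewise local).** *Let $\sigma(y)=y+k(y)$ be a.e. invertible, with $\sigma$ and $\sigma^{-1}$ preserving null sets. Suppose that $k$ is piecewise local with values in $\Omega_0$. Then $\log\frac{d(\lambda\circ\sigma)}{d\lambda}(y)+\langle k(y),Qy\rangle$ is piecewise local.*

*Proof.* Discard a null set and refine the pieces. We may then work on a piece $E$ where $\sigma$ is injective, $k$ is bounded, and $\sigma(x,y')=(s(x),y')$. Here $x=y_\Lambda$ for a finite set $\Lambda$, and $y'$ denotes the other pixels. The measure $\lambda'=\mathrm{Leb}\otimes\lambda_{\Lambda^c}$ is equivalent to $\lambda$. With $J=d(\lambda'\circ\sigma)/d\lambda'$, Definition 2.1 gives on $E$
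$$\frac{d(\lambda\circ\sigma)}{d\lambda}(y)=J(y)\exp\big(-\langle k(y),Qy\rangle-U(k(y),y)\big).$$
It remains to show that on $E$ the function $J$ depends only on $x$.

Let $E_{y'}$ be the section of $E$ at $y'$. By Fubini, for a.e. $y'$,
$$\mathrm{Leb}\big(s(A\cap E_{y'})\big)=\int_{A\cap E_{y'}}J(x,y')\,dx$$
for all rational boxes $A$. Both sides are locally finite measures in $A$, so the identity holds for all Borel $A$. Taking $A\subset E_{y'}\cap E_{y''}$ shows that $J(\cdot,y')=J(\cdot,y'')$ a.e. on this intersection. By Fubini again, for a.e. $x$ the function $J(x,\cdot)$ is a.e. constant on the section of $E$ at $x$. ∎

**Lemma A.3 (Nearly unimodular polynomials).** *Let $\rho\ge1$, and let $\beta$ be a trigonometric polynomial with exponents in $B_\rho$. If $\sup\big||\beta|^2-1\big|\le\varepsilon$ with $\varepsilon\ge0$ small, then for some $a\in B_\rho$ and some sign,*
$$\sup|\beta\mp e^{\mathrm ia\cdot\omega}|\le C_{\rho,d}\,\varepsilon^{1/(2\rho)}.$$

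*Proof.* Put $\delta=\varepsilon^{1/(2\rho)}$ and freeze all variables except $w=e^{\mathrm i\omega_l}$. Then $p(w)=w^\rho\beta$ is a complex polynomial of degree at most $2\rho$. Let $p^*(w)=w^{2\rho}\overline{p(1/\bar w)}$. We have $|pp^*-w^{2\rho}|\le\varepsilon$ on the unit circle, and hence in the disc. So every root of $p$ or $p^*$ in the closed disc has modulus at most $\delta$. Every root of $p$ therefore has modulus at most $\delta$ or at least $1/\delta$.

Factoring $p$ gives $\beta=\mathrm{const}\cdot w^{a_l}(1+O(\delta))$ on the circle, with $|a_l|\le\rho$. The integer $a_l$ is a winding number, so by continuity it does not depend on the frozen variables. Thus $e^{-\mathrm ia\cdot\omega}\beta$ varies by $O(\delta)$ in each coordinate. Its value at $\omega=0$ is real and has modulus $1+O(\varepsilon)$. ∎

**Lemma A.4.** *The symbol (5) defines an interaction, which is irrational exactly when $s\notin\mathbb N$. For every $c$, the fully irrational interactions form a dense $G_\delta$ in the $\ell^1$ topology.*

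*Proof.* The symbol (5) is a constant times $(1-\chi)^s$, where the coefficients of $\chi$ have $\ell^1$ norm at most one. The binomial series converges absolutely, so $q$ is summable. For integer $s$ it is finitely supported. For other $s$, freezing $\omega_2,\dots,\omega_d$ generically gives $(A-w-w^{-1})^s$ with $A>2$. Its logarithmic derivative has the noninteger residue $s$, which is impossible for a rational function.

For the second claim, let $\mathcal Q_n$ be the set of $q$ for which some unit-norm family $(p_{kl})$, supported in $B_n$, has $\sum p_{kl}*q_{kl}$ supported in $B_n$. These sets are closed, and their union is the set of interactions that are not fully irrational. Given $q$, truncate it to finite support. For each $k\le l$, add a small spike at a site $j_{kl}$ of entry $(k,l)$ and at $-j_{kl}$ of entry $(l,k)$, with all these sites far from each other and from the origin. The sum above then contains a separate nonzero multiple of each $p_{kl}$ outside $B_n$. So the perturbed interaction is not in $\mathcal Q_n$, and Baire's theorem applies. ∎

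## B Estimating the patch distribution

**Lemma B.1.** *Let $z$ be the Gaussian field of $q$, with summable covariances. Let $f^{\pm1}$ be smooth and $x=f(z)$. For every $M$ and $\eta>0$, there is an estimator of the law of $x_{B_M}$, based on a cube of $n$ pixels and requiring no knowledge of $f$ or $q$, whose expected squared Hellinger error is $O(n^{-1+\eta})$.*

*Proof.* Identify patches with $\mathbb R^{\bar d}$. For $h$ supported in $B_M$, put
$$\sigma_h(z)=f^{-1}(f(z)+h)=z+k_h(z).$$
This is a diffeomorphism in the pixels of $B_{M+2r}$ and does not involve the others. It satisfies
$$w_h:=\frac{d(\gamma\circ\sigma_h)}{d\gamma}=\det D\sigma_h\cdot\exp\big(-\langle k_h,Qz\rangle-\tfrac12\langle k_h,Qk_h\rangle\big).$$
So all translations preserve the null sets of the patch law, which therefore has an a.e. positive density $p$. Moreover $p(\xi+h)/p(\xi)=\mathbb E[w_h\mid x_{B_M}=\xi]$. For $|h|\le1$, the map $k_h$ and each of its derivatives in $(h,z)$ are bounded. Since $Qz$ is Gaussian, it follows that
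$$h\mapsto p(\cdot+h)/p\quad\text{is smooth on }\{|h|\le1\}\text{ with values in }L^k(p),\text{ for every }k<\infty.\tag{B1}$$

Let $\hat p$ be the kernel density estimate formed from all observed patches. Use bandwidth $t=n^{-1/(2s)}$ and a bounded kernel of integral one, supported in the unit ball, whose moments of orders $1,\dots,s-1$ vanish. Taylor expansion in (B1) bounds the bias:
$$\int(\mathbb E\hat p-p)^2/p\lesssim t^{2s}=1/n.$$
Put $a(\xi)=p(\xi)^{-1}\int_{|h|\le1}p(\xi+th)\,dh$. By (B1) it is bounded in each $L^k(p)$, uniformly in $n$. By (A3), the correlation between functions of two patches at offset $j$ is at most a constant times $\max_{i\in B_{2M+2r}}|\Gamma_{j+i}|$, which is summable in $j$. Hence
$$\operatorname{Var}\hat p\lesssim n^{-1}t^{-\bar d}\,ap,\qquad\mathbb E|\hat p|\lesssim ap.$$

Let $A=\{\xi:|\xi|\le\log n,\ p(\xi)\ge1/n\}$. A patch is a Lipschitz function of a Gaussian vector, so $\int_{A^c}p\lesssim n^{-1}\log^{\bar d}n$. Hölder's inequality gives
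$$\int_Aa\,d\xi\le|A|^{1-1/k}\Big(n\int a^kp\Big)^{1/k}\lesssim n^{2/k},\qquad\int_{A^c}(a+1)p\lesssim n^{-1+2/k}.$$
Bound $(\sqrt{\hat p_+}-\sqrt p)^2$ by $(\hat p-p)^2/p$ on $A$, and by $|\hat p|+p$ outside $A$. This yields
$$\mathbb E\int\big(\sqrt{\hat p_+}-\sqrt p\big)^2\lesssim n^{-1+2/k+\bar d/(2s)}.$$
Normalizing $\hat p_+$ to a probability density at most doubles the Hellinger error. Taking $k$ and $s$ large completes the proof. ∎
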